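# Minimax Regret for Non-stationary Bandits and Meta-Learning with Few Recurring Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner plays $N$ consecutive $K$-armed bandit tasks for a total of $T$ rounds, and competes with an arm sequence that uses only $M$ distinct arms. Azizi et al. (2022) introduced a submodular approach to this problem and proved a regret bound of $\tilde O(M\sqrt{MNT}+M^{4/3}K^{1/3}N^{-1/3}T)$. We show that, for $2\le M\le\min\{K,N\}$, the minimax regret is
$$\tilde\Theta\big(\min\{T,\sqrt{M(N+K)T}\}\big).$$
The upper bound is attained by one efficient algorithm that is given neither $M$, nor $N$, nor the task boundaries. It needs no gap or identifiability condition, and the losses may be chosen by an oblivious adversary in every round. More precisely, against a sequence that visits arm $a$ in $N_a$ separate runs, its regret is $\tilde O(\sqrt{MKT}+\sum_a\sqrt{N_aT})$. Up to logarithmic factors, this contains the recent parameter-free $\tilde O(\sqrt{KNT})$ bound of Zhang (2026), and improves it by a factor of $\sqrt{\min\{K,N\}/M}$.

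## 1 Introduction

A network operator can send each request along one of thousands of routes. The best route changes whenever the load changes, but the same few routes keep coming back. An operator who searches the whole network after every change wastes most of that effort. An operator who stops searching may never notice a new route that has become useful. This paper determines the price of that trade-off.

Formally, there are $K\ge2$ arms and $T$ rounds. Loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ are fixed before play. In round $t$ the learner picks $A_t\in[K]=\{1,\dots,K\}$ and observes only $\ell_t(A_t)$. Its regret against a comparator $u=(u_1,\dots,u_T)\in[K]^T$ is
$$R_T(u)=\mathbb E\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(u_t)\big).$$
A *run* of arm $a$ is a maximal interval on which $u_t=a$. We write $N_a$ for the number of runs of $a$, and $\mathcal U=\{a:N_a>0\}$ for the set of arms that $u$ uses.

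This covers the task model of Azizi et al. (2022). There, time is split into $N$ tasks, task $n$ has mean rewards $r_n\in[0,1]^K$, and observations carry independent zero-mean noise in $[-1/2,1/2]$. The comparator is constant on each task and uses at most $M$ arms. In the *meta-learning* setting the task boundaries are announced, and in the *sparse non-stationary* setting they are hidden. An instance is *realizable* if some $M$ arms include an optimal arm of every task. None of our upper bounds assumes this.

### 1.1 Approach: exploration that pays for itself

We first describe the idea informally, ignoring logarithmic factors. A base learner plays from a changing random subset of the arms, and other arms are tried against it. A trial asks whether an arm beats the base learner by $\theta$ on an interval of length $h$. It costs about $h/\theta$. If it succeeds, the learner earns about $\theta$ relative to the base learner.

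Give each arm some capital $w$, and try it on each interval with probability $\theta w/T$. Over the whole horizon these trials cost about $w$. After a success, part of the earnings is added to the capital of the successful arm. Thus only the initial capital has to be paid for.

An arm with initial capital $v$ has capital about $v+k\theta$ after $k$ successes. While the learner waits for the next success, it loses about $T/(v+k\theta)$ to that arm. These losses sum to about $T/v+T/\theta$. Each run of the arm may hide a further loss of $\theta$. The total regret should therefore be about
$$Kv+\sum_{a\in\mathcal U}\Big(\frac Tv+\frac T{\theta_a}+N_a\theta_a\Big).$$
The choices $v=\sqrt{MT/K}$ and $\theta_a=\sqrt{T/N_a}$ give the claimed rate.

Two obstacles remain. First, many arms may succeed on the same interval, while the earnings can be collected only once. We draw the base learner's subset and the trial subset independently from the same distribution. Then only logarithmically many trial arms can beat every arm of the base learner.

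Second, the right initial capital depends on the unknown $M$. We run a second family of trials, in which capital is spread unevenly over a random ordering of the arms. Its earnings decide when the initial capital is doubled.

### 1.2 Contributions

In Section 3 we give an algorithm with regret $\tilde O(\sqrt{MKT}+\sum_a\sqrt{N_aT})$ against all comparators simultaneously, where $M=|\mathcal U|$ and $\tilde O$ hides powers of $\log T$. In Section 4 we show that the resulting worst-case rate is optimal. The table compares the guarantees for hidden task boundaries.

| Work | Regret, up to logarithms | Losses | Tuned to |
|---|---|---|---|
| Zheng et al. (2019) | $(sN)^{1/3}(MT)^{2/3}+M\sqrt{sT}+MK^3$ | adversarial, $s$-sparse | problem parameters |
| Azizi et al. (2022) | $M\sqrt{MNT}+M^{4/3}K^{1/3}N^{-1/3}T$ | piecewise stationary | $M,N$ |
| Zhang (2026) | $\sqrt{KNT}$ | oblivious adversarial | horizon only |
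| This paper | $\sqrt{MNT}+\sqrt{MKT}$ | oblivious adversarial | horizon only |

This settles three issues left open by Azizi et al. (2022). It closes their factor-$M$ gap, removes the need to know $N$, and extends the non-stationary guarantee to adversarial losses. It also shows that announced boundaries and realizability do not change the minimax rate, up to logarithms.

## 2 Reduction to witness intervals

In Sections 2 and 3 we describe the method for a known horizon $T=2^d\ge K$. Appendix B.6 removes this restriction. The *dyadic intervals* are the sets $\{(i-1)2^j+1,\dots,i2^j\}\subseteq[T]$.

Let $q_1,\dots,q_T$ be distributions over the arms. They will be those of the base learner. The *advantage* of arm $a$ in round $t$, and on an interval $I$, is
$$x_t(a)=\langle q_t,\ell_t\rangle-\ell_t(a),\qquad X_I(a)=\sum_{t\in I}x_t(a).$$
A dyadic interval $I$ is a *$\theta$-witness for $a$* if $X_I(a)\ge\theta$ and $X_J(a)<\theta$ for every dyadic $J\subsetneq I$.

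Fix a comparator $u$ and thresholds $\theta_a\ge2$ for $a\in\mathcal U$. An interval is *marked for $a$* if it is a $\theta_a$-witness for $a$ and lies inside a run of $a$. Its *value* is $\theta_a$. The next lemma is proved in Appendix A.

**Lemma 2.1.** *Marked intervals are pairwise disjoint. If $V$ is their total value, then*
$$\sum_{t=1}^Tx_t(u_t)\le2(d+1)\Big(V+\sum_{a\in\mathcal U}N_a\theta_a\Big).$$
*Moreover, every prefix $P$ of a $\theta$-witness for $a$ satisfies $X_P(a)\ge-(d-1)\theta$.*

It therefore suffices to control the value of the marked intervals. The second statement lets us stop an unpromising trial without missing a witness.

### 2.1 A bandit subroutine with interval guarantees

We use a version of Prod with individual learning rates and implicit exploration, which we call `Prod-IX`. Its experts are created over time. Expert $j$ is active on an interval $I_j$ and is created at the start of that interval. It has a rate $\eta_j>0$ and a weight $W_j$, initially $w_j>0$. Before each round $t\in I_j$ it recommends a distribution $\xi_{t,j}$ over the arms. With sums over the active experts, let
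$$p_{t,j}=\frac{\eta_jW_j}{\sum_i\eta_iW_i},\qquad\bar\xi_t=\sum_jp_{t,j}\xi_{t,j},\qquad\Gamma_t=\sum_j\eta_j .$$

When called, the subroutine draws $J_t\sim p_t$ and plays $A_t\sim\xi_{t,J_t}$. It then updates every active expert by
$$\hat\ell_{t,j}=\frac{\ell_t(A_t)\mathbf 1\{J_t=j\}}{p_{t,j}+\eta_j},\qquad\lambda_t=\sum_ip_{t,i}\hat\ell_{t,i},\qquad W_j\leftarrow W_j\big(1+\eta_j(\lambda_t-\hat\ell_{t,j})\big).$$
When it is not called, its weights do not change. If no expert is active, $\bar\xi_t$ is the point mass on arm 1, and that arm is played.

**Lemma 2.2.** *Suppose that in each round, given the past and the current recommendations, `Prod-IX` is called with probability $\alpha$. Condition on the history at the creation of expert $j$, and suppose that the initial weights of all experts ever created sum to at most a constant $W$. Then*
$$\mathbb E\exp\Big(\alpha\eta_j\sum_{t\in I_j}\big(\langle\bar\xi_t-\xi_{t,j},\ell_t\rangle-2\Gamma_t\big)\Big)\le\frac W{w_j}.$$

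The proof is also in Appendix A.

## 3 A general solution based on self-financing exploration

We now define `SF-BASS`, for self-financing bandit subset selection. Set
$$L=10^4(d+1),\qquad\varepsilon=L^{-9}.$$

**Cells.** A *cell* is a pair $(\theta,I)$, where $\theta$ is a power of two and $I$ is a dyadic interval whose length $h$ satisfies $\theta\le h\le\theta^2/L^3$. The cell has *type* $(\theta,h)$, *value* $\theta$, and
$$m=\big\lfloor\theta^2/(L^3h)\big\rfloor\ge1$$
*slots*. There are at most $(d+1)^2$ types, and the cells of each type partition $[T]$.

**Ledgers.** There is a *training ledger* ($z=\mathrm{tr}$) and an *audit ledger* ($z=\mathrm{au}$). Each keeps a counter $k^z_{\theta,h}(a)$, initially zero, for every type and arm. The algorithm also keeps a budget $B_t$ and draws, once, a uniformly random permutation $\sigma$ of $[K]$. The *endowments* of arm $a$ in round $t$ are
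$$v_t^{\mathrm{tr}}(a)=B_t/K,\qquad v_t^{\mathrm{au}}(a)=B_t/\sigma(a).$$
When a cell of type $(\theta,h)$ starts in round $t$, define
$$\pi^z(a)=\min\Big\{1,\ \frac\theta T\big(v_t^z(a)+\varepsilon\theta\,k^z_{\theta,h}(a)\big)\Big\}.\tag{1}$$
Three sets are drawn for the cell, with all inclusions independent. The *base set* $S$ and the *candidate set* $C^{\mathrm{tr}}$ each include $a$ with probability $\pi^{\mathrm{tr}}(a)$. The candidate set $C^{\mathrm{au}}$ includes $a$ with probability $\pi^{\mathrm{au}}(a)$.

**Base learner.** `Base` is a single copy of `Prod-IX`. For every cell $(\theta,I)$ and every $a\in S$, it has an expert that recommends $a$ throughout $I$, with rate $L/\theta$ and initial weight 1. From now on, $q_t$ and $\Gamma_t$ denote the mixture $\bar\xi_t$ and the total rate of `Base`.

**Tests.** Each candidate set $C^z$ has a *test*. The $m$ candidates of smallest index, or all candidates if there are fewer, fill the slots in increasing order. When the test is called, it draws one of the $m$ slots uniformly. If the slot holds an arm that has not been dropped, that arm is played. Otherwise an arm is drawn from $q_t$.

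For an arm $a$ that holds a slot, and for $t\in I$, let
$$\hat x_t(a)=2\ell_t(A_t)\mathbf 1\{\texttt{Base}\text{ is called}\}-L^2m\,\ell_t(a)\mathbf 1\{\text{this test is called and draws the slot of }a\}.\tag{2}$$
The arm is *dropped* as soon as the running sum of (2) is below $-d\theta$. Until then, (2) is observable. The arm *passes* if it is never dropped and its final sum is at least $7\theta/8$. The test is a *hit*, of value $\theta$, if some arm passes.

**Collectors.** Each candidate set $C^z$ also has a *collector*. This is a fresh copy of `Prod-IX` on $I$, with all rates equal to $L^3/\theta$. One expert recommends $q_t$ and has initial weight 1. For each $a\in C^z$, one expert recommends $a$ and has initial weight $1/T$. Tests decide which arms are credited, and collectors earn the gains that pay for the credit.

**Algorithm 1: `SF-BASS`**

Draw $\sigma$. For $t=1,\dots,T$:

1. Let $H_t^{\mathrm{au}}$ be the total value of audit hits in cells that ended before round $t$. Set $B_t=2^i\sqrt{KT}$, with the least integer $i\ge0$ for which $B_t\ge\varepsilon H_t^{\mathrm{au}}$.
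2. For each cell that starts at $t$, draw $S$, $C^{\mathrm{tr}}$ and $C^{\mathrm{au}}$ using (1). Create the corresponding experts, tests and collectors.
3. Call at most one component to play the round: `Base` with probability $1/2$, and each current test and each current collector with probability $L^{-2}$. With the remaining probability, play from $q_t$ and discard the observation.
4. For each cell that ends at $t$ and each ledger $z$, add 1 to $k^z_{\theta,h}(a)$ for every arm $a$ that passed the test of $C^z$. If more than $L$ arms passed, do this only for the $L$ of smallest index.

Step 3 is well defined because $4(d+1)^2/L^2<1/2$. A round takes $O(K\log^2T)$ arithmetic operations.

### 3.1 The sparse non-stationary setting

Our main result is proved in Appendix B.

**Theorem 3.1.** *There is an absolute constant $c$ such that, for every loss sequence fixed in advance and every comparator $u\in[K]^T$, `SF-BASS` satisfies*
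$$R_T(u)\le c\,\log^{13}(2T)\Big(\sqrt{MKT}+\sum_{a\in\mathcal U}\sqrt{N_aT}\Big),\qquad M=|\mathcal U|.$$
*In particular, $R_T(u)=\tilde O(\sqrt{M(N+K)T})$ whenever $u$ has at most $N$ runs and uses at most $M$ arms.*

The main theorem of Azizi et al. (2022) gives
$$\tilde O\big(M\sqrt{MN'T}+M^{4/3}K^{1/3}N'^{-1/3}T\big)$$
for any chosen number of segments $N'\ge N$. Theorem 3.1 improves on this for every choice of $N'$. Their first term is at least $M$ times $\sqrt{MNT}$. By the weighted AM–GM inequality, their sum is at least $M^{7/5}K^{1/5}T^{4/5}$, which is $M^{9/10}(T/K)^{3/10}$ times $\sqrt{MKT}$.

Since $|\mathcal U|\le\min\{K,N\}$, our bound is also always $\tilde O(\sqrt{KNT})$. For a concrete comparison, take $M=2$ and $K=N=\sqrt T$. All three earlier bounds in the table are then at least linear in $T$, while ours is $\tilde O(T^{3/4})$.

### 3.2 Bandit meta-learning

The algorithm can ignore announced boundaries, so the same guarantee applies to meta-learning.

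**Corollary 3.2.** *In the task model, with arbitrary task lengths, the regret of `SF-BASS` against the best $M$ arms is $\tilde O(\sqrt{M(N+K)T})$, simultaneously for all $M$. For tasks of equal length $\tau$, this is*
$$\tilde O\big(N\sqrt{M\tau}+\sqrt{MKN\tau}\big).$$

Assuming realizability and identifiable optimal arms, Azizi et al. (2022) prove $\tilde O(N\sqrt{M\tau}+\tau^{3/4}K^{1/4}\sqrt{MN})$ for an algorithm that enumerates $M$-subsets. Corollary 3.2 has a second term that is smaller by a factor of $(\tau/K)^{1/4}$. It matches the sharper rate announced in their abstract for the identifiable case, and it requires neither assumption.

**Remark 3.3 (Outlier tasks).** Suppose that $M$ arms contain an optimal arm of all but $J$ tasks. The remaining tasks add at most $\min\{J,K\}$ arms, with at most $J$ runs among them. By Theorem 3.1, the regret against the best arm of *every* task is $\tilde O(\sqrt{M(N+K)T}+\sqrt{KJT})$.

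## 4 A matching lower bound

The rate is optimal even for realizable stochastic tasks with announced boundaries.

**Theorem 4.1.** *Let $2\le M\le\min\{K,N\}$ and $T=N\tau$. For every learner, even one that knows $M$, $N$ and $\tau$, there is a realizable sequence of $N$ stochastic tasks of length $\tau$ on which its regret is at least*
$$\tfrac1{200}\min\big\{T,\sqrt{M(N+K)T}\big\}.$$

The proof, in Appendix C, applies the classical construction of Auer et al. (2002) in two ways. The term $\sqrt{MNT}$, already noted by Azizi et al. (2022), is the cost of choosing among $M$ known arms in each task. The term $\sqrt{MKT}$ is the cost of finding those arms. For $M=1$ the comparator has a single run, and Theorem 3.1 gives the usual $\tilde O(\sqrt{KT})$ rate.

## 5 Related work

**Long-term memory.** Competing with a few recurring experts goes back to Bousquet and Warmuth (2002). Zheng et al. (2019) extended this to bandits with sparse loss vectors. They observed that a direct adaptation of the full-information methods still has regret of order $\sqrt{KNT}$. Theorem 3.1 shows that, for oblivious losses, the product $KN$ can be avoided without sparsity.

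**Unknown numbers of switches.** For stochastic losses, Auer et al. (2019) and Wei and Luo (2021) obtain $\tilde O(\sqrt{KNT})$ without knowing $N$, using random exploration at many scales. For adaptive adversaries, Marinov and Zimmert (2021) show that this is impossible. Obliviousness therefore cannot be dropped from Theorem 3.1. Qian and Wei (2026) use negative regret to pay for exploration under oblivious deterministic losses.

The work closest to ours in technique is Zhang (2026), who proves an $O(\sqrt{KNT}\log^4T)$ bound for all $N$ against oblivious adversaries. Several parts of our design appear there: a main learner updated on separate random rounds, dyadic subroutines whose prior favors that learner, heavy-tailed random exploration levels, and a doubling rule financed by local gains. That algorithm tunes one learning rate for all $K$ arms, and its bound does not depend on $M$. The additions here are the capital attached to individual arms, the paired samples that limit simultaneous claims on it, and the audit that adapts to $M$.

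**Bandit meta-learning.** Balcan et al. (2022), Osadchiy et al. (2022) and Khodak et al. (2023) learn the parameters of mirror descent across adversarial tasks with known boundaries. Their bounds involve the entropy of the estimated optimal arms, or of the true optimal arms under a gap assumption. Corollary 3.2 applies to the true best subset with no gap assumption.

**Tools.** `Prod-IX` combines Prod (Cesa-Bianchi et al., 2007), individual rates (Gaillard et al., 2014), experts on dyadic intervals (Daniely et al., 2015), and implicit exploration (Kocák et al., 2014; Neu, 2015). Our comparison of two independent subsets is a form of the double-sampling argument for $\varepsilon$-nets (Haussler and Welzl, 1987).

## 6 Discussion and Future Work

Up to logarithmic factors, the cost of competing with $M$ recurring arms is $\sqrt{MKT}$ for finding them plus $\sqrt{MNT}$ for following them. One algorithm attains this for all $M$ and $N$.

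The contribution is theoretical. The constants and the power of $\log T$ are large, and we make no claim about practical performance. When $M$ is comparable to $\min\{K,N\}$, the bound of Zhang (2026) has better logarithmic factors. Determining the right logarithmic factors, and proving a high-probability version, remain open.

## A Proofs of Section 2

**Proof of Lemma 2.1.** Two dyadic intervals are nested or disjoint, so distinct $\theta_a$-witnesses for $a$ are disjoint. Intervals marked for different arms lie in different runs. Hence all marked intervals are disjoint.

Since $x_t(a)\le1$ and $\theta_a\ge2$, a witness has two dyadic halves. Each has advantage below $\theta_a$, so the witness has advantage below $2\theta_a$.

Consider a run of $a$ that contains $n$ marked intervals. Removing them leaves at most $n+1$ intervals, each a disjoint union of at most $2d$ dyadic intervals. Each such dyadic interval has advantage below $\theta_a$, since otherwise it would contain another witness. The advantage on the run is therefore at most
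$$2n\theta_a+2d(n+1)\theta_a\le2(d+1)(n+1)\theta_a.$$
Summing over the runs gives the inequality.

Finally, let $P$ be a nonempty prefix of a $\theta$-witness $I$. Then $I\setminus P$ is a disjoint union of at most $d$ proper dyadic subintervals of $I$. Hence $X_P(a)\ge\theta-d\theta$. ∎

**Proof of Lemma 2.2.** We have $0\le\lambda_t\le1$ and $0\le\eta_j\hat\ell_{t,j}<1$, so weights remain positive. An update preserves their sum, because $\sum_jp_{t,j}(\lambda_t-\hat\ell_{t,j})=0$. Thus no weight ever exceeds $W$.

Write $W_{t,j}$ for the weight before round $t$, and let $y=\ell_t(A_t)\mathbf 1\{J_t=j\}$. If the subroutine is called, then
$$\frac{W_{t,j}}{W_{t+1,j}}\le\frac1{(1+\eta_j\lambda_t)(1-\eta_j\hat\ell_{t,j})}\le\frac{1+\eta_jy/p_{t,j}}{1+\eta_j\lambda_t}\le1-\eta_j\lambda_t+\eta_j^2+\frac{\eta_jy}{p_{t,j}}.$$
The middle step uses $(1-\eta_j\hat\ell_{t,j})^{-1}=1+\eta_jy/(p_{t,j}+\eta_j-\eta_jy)$ and $y\le1$.

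Given the past and the call, $y/p_{t,j}$ has mean $\langle\xi_{t,j},\ell_t\rangle$, and $\lambda_t$ has mean
$$\sum_i\frac{p_{t,i}^2}{p_{t,i}+\eta_i}\langle\xi_{t,i},\ell_t\rangle\ge\sum_i(p_{t,i}-\eta_i)\langle\xi_{t,i},\ell_t\rangle\ge\langle\bar\xi_t,\ell_t\rangle-\Gamma_t.$$
Put $g_t=\langle\bar\xi_t-\xi_{t,j},\ell_t\rangle-2\Gamma_t$. Since $\eta_j\le\Gamma_t$, the mean of $W_{t,j}/W_{t+1,j}$ given the past is at most $1-\alpha\eta_jg_t\le e^{-\alpha\eta_jg_t}$. Therefore
$$\frac{w_j}{W_{t+1,j}}\exp\Big(\alpha\eta_j\sum_{s\in I_j,\,s\le t}g_s\Big)$$
is a supermartingale that starts at 1. The claim follows from $W_{t+1,j}\le W$. ∎

## B Proofs of Section 3

### B.1 Dependence structure and a good event

We generate all randomness from independent *seeds*. These are $\sigma$, one uniform variable for each possible inclusion of an arm in one of the three sets of a cell, and separate uniform variables for the random choices of each round. Let $\mathcal F_t$ be the history after Step 2 of round $t$.

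Because the losses are fixed in advance, the algorithm has two properties that we use below.

- **(P1)** Until a cell ends, each of its candidate sets affects only its own test and collector. In particular, it does not affect $q_t$ during the cell. Whether $a$ is a candidate also does not affect the slots or estimates of candidates of smaller index.
- **(P2)** The permutation $\sigma$ and the audit ledger affect `Base` and the training ledger only through the sequence $(B_t)$.

Both hold because `Base` learns only from its own calls, the estimate (2) uses only calls of `Base` and draws of the arm's own slot, and nothing outside a collector uses its observations.

There are at most $2T(d+1)\le2T^2$ cells, and every cell satisfies
$$L^2m\le\theta/L,\qquad L^2mh\le\theta^2/L,\qquad\theta\le2L^3mh/\theta.\tag{3}$$

Call a cell $(\theta,I)$ *open for $a$ in ledger $z$* if

- $I$ is a $\theta$-witness for $a$,
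- fewer than $m$ members of $C^z$ have index below $a$, and
- fewer than $L$ of those members pass.

An open cell is *caught* if $a\in C^z$, and *missed* otherwise.

**Lemma B.1.** *On an event $\mathcal G$ of probability at least $1-1/(2T)$, the following hold.*

1. *For every cell and every $a\in S$, we have $X_I(a)\le\theta/4+2\sum_{t\in I}\Gamma_t$.*
2. *Every passing arm has $X_I(a)\ge3\theta/4$. In every cell caught for $a$, arm $a$ passes and its counter increases.*
3. *In every cell with $\sum_{t\in I}\Gamma_t\le\theta/8$, fewer than $L$ arms pass the training test.*
4. *Fix a ledger $z$, an arm $a$, and a range of consecutive cells of one type. If no cell in the range is caught for $a$, then the sum of $\pi^z(a)$ over its open cells is less than $L$.*

**Proof.** *Item 1.* Apply Lemma 2.2 with $\alpha=1/2$, $\eta_j=L/\theta$ and $W=2T^3$. By Markov's inequality and a union bound over cells and arms, the failure probability is at most $4T^6e^{-L/8}$.

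*Item 2.* We use Freedman's (1975) inequality. If a martingale starts at zero, has increments bounded by $b$ in absolute value, and has total conditional variance at most $v$, then its absolute value ever reaches $y$ with probability at most $2\exp(-y^2/(2v+2by))$.

Define $\hat x_t(a)$ by (2) on all of $I$, even after a drop. Its conditional mean is $x_t(a)$, and its conditional second moment is at most $2+L^2m\le2L^2m$. By (3), the increments $\hat x_t(a)-x_t(a)$ allow $b=2\theta/L$ and $v=2\theta^2/L$. Take $y=\theta/8$. Outside an event of probability $8T^3e^{-L/288}$, every running sum in every test is within $\theta/8$ of the true advantage.

A passing arm then has advantage at least $3\theta/4$. In a caught cell, $a$ holds a slot. By Lemma 2.1, its running sum is always at least $-(d-1)\theta-\theta/8>-d\theta$, and its final sum is at least $7\theta/8$. So it passes. Fewer than $L$ arms of smaller index pass, so its counter increases.

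*Item 3.* Order the arms by total loss on $I$, breaking ties by index. This order is deterministic. Condition on the history before the sets of the cell are drawn, and on $S\cup C^{\mathrm{tr}}$. Each member of this union lies in $S$ independently, with probability $\pi/(2\pi-\pi^2)\ge1/2$, where $\pi$ is its inclusion probability.

Suppose that $L$ candidates have strictly smaller loss than every member of $S$. Then the first $L$ members of the union all lie outside $S$, which has probability at most $2^{-L}$. Over all cells, the probability is at most $2T^22^{-L}$.

If $\sum_{t\in I}\Gamma_t\le\theta/8$, then item 1 gives $X_I(b)\le\theta/2$ for all $b\in S$. By item 2, every passing arm has strictly smaller loss than every member of $S$. So fewer than $L$ arms pass.

*Item 4.* Fix $z$, $a$ and a type, and number its cells chronologically. Let $U_l$ be the seed for the inclusion of $a$ in $C^z$ in cell $l$, and let $\pi_l$ be the inclusion probability. Put $Z_l=\mathbf 1\{U_l\le\pi_l\}$, and let $O_l$ indicate that the cell is open.

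Let $\mathcal H_l$ be generated by all seeds except $U_l,U_{l+1},\dots$. By (P1), $O_l$ and $\pi_l$ are $\mathcal H_l$-measurable. The seed $U_l$ is independent of $\mathcal H_l$ and is $\mathcal H_{l+1}$-measurable. Hence
$$\mathbb E\big[(1-O_lZ_l)e^{O_l\pi_l}\,\big|\,\mathcal H_l\big]=(1-O_l\pi_l)e^{O_l\pi_l}\le1.$$
The product of these factors over a fixed range has mean at most 1. It is at least $e^L$ if item 4 fails on that range. A union bound over ledgers, arms, types and ranges gives failure probability at most $2T^5e^{-L}$.

The four failure probabilities sum to less than $1/(2T)$. ∎

### B.2 Costs and earnings

The *load* of a set $C$ drawn for a cell of type $(\theta,h)$ is $|C|h/\theta$. Let $D$ be the total load of all base sets and candidate sets. Let $D_B$ be the total load of the audit candidate sets drawn in rounds with $B_t=B$. By the choice of rates in `Base` and by (3),
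$$\sum_{t=1}^T\Gamma_t\le LD,\qquad\text{and}\qquad|C|\ge m\ \Longrightarrow\ \theta\le2L^3\cdot\mathrm{load}(C).\tag{4}$$

Let $H$ be the total value of the hits in both ledgers. Since $\theta\le h$, we have $H\le2(d+1)^2T$. In particular $\varepsilon H\le T$, so the budget takes values only in $\{2^i\sqrt{KT}:0\le i\le d\}$. We call these values *levels*.

**Lemma B.2.** *We have $\mathbb ED\le\frac18L^3(\sqrt{KT}+\varepsilon\,\mathbb EH)$. For every level $B$, we have $\mathbb ED_B\le L^3B$.*

**Proof.** Consider a set drawn in round $t$ with probabilities $\pi^z$ for a cell of type $(\theta,h)$. Let $H'$ be the value of the earlier hits of this type in ledger $z$. A hit increases at most $L$ counters, so $\theta\sum_ak^z_{\theta,h}(a)\le LH'$. Also $\sum_av^z_t(a)\le(1+\ln K)B_t\le(d+1)B_t$. By (1), the conditional expected load of the set is at most
$$\frac hT\big((d+1)B_t+\varepsilon LH'\big).\tag{5}$$

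Each type has $T/h$ cells. Summing (5) over cells, types and the three sets gives
$$\mathbb ED\le3(d+1)^3\,\mathbb EB_T+2\varepsilon L\,\mathbb EH.$$
The first claim follows from $B_T\le\sqrt{KT}+2\varepsilon H$ and $6(d+1)^3+2L\le L^3/8$.

For an audit set drawn when $B_t=B$, we have $\varepsilon H'\le\varepsilon H^{\mathrm{au}}_t\le B$. Then (5) gives $\mathbb ED_B\le(d+1)^2\cdot2LB\le L^3B$. ∎

**Lemma B.3.** *For every comparator $u$,*
$$R_T(u)\le\mathbb E\sum_{t=1}^Tx_t(u_t)+L^2\,\mathbb ED-\frac{\mathbb EH}{2L^2}+1.$$

**Proof.** Outside tests and collectors, the learner plays from $q_t$. We bound the expected extra loss that each test and collector causes relative to $q_t$.

*Tests.* Let $a$ hold a slot. Let $\nu$ be the round in which it is dropped, or the last round of $I$ if it is not dropped. By optional stopping and (3), its expected extra loss, given $\mathcal F_{\min I}$, is
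$$-\frac1{L^2m}\,\mathbb E\sum_{t=\min I}^{\nu}x_t(a)=-\frac1{L^2m}\,\mathbb E\sum_{t=\min I}^{\nu}\hat x_t(a)\le\frac{d\theta+L^2m}{L^2m}\le\frac{(d+1)\theta}{L^2m}\le2(d+1)L\frac h\theta.$$
All tests together therefore cost at most $2(d+1)L\,\mathbb ED$.

*Collectors.* A collector with no candidates plays $q_t$, and the corresponding test is not a hit. Consider a collector with a candidate set $C$ of size $n\ge1$, and condition on $\mathcal F_{\min I}$. Let $\bar\xi_t$ be its mixture, and put
$$G=\sum_{t\in I}\langle q_t-\bar\xi_t,\ell_t\rangle,\qquad Z=\max\Big\{0,\ \max_{a\in C}X_I(a)-\frac\theta4\Big\},\qquad\gamma=\frac{2h(n+1)L^3}\theta.$$
Apply Lemma 2.2 to each of its experts, with $\alpha\eta_j=L/\theta$ and $W=1+n/T$. Bounding a maximum of exponentials by their sum, we get
$$\mathbb E\exp\Big(\frac L\theta(Z-G-\gamma)\Big)\le W+nTWe^{-L/4}\le W^2.$$
By Jensen's inequality,
$$\mathbb EG\ge\mathbb EZ-\gamma-\frac{2\theta}L\ln W\ge\mathbb EZ-5L^3\frac{nh}\theta.$$

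The expected extra loss of the collector is $-\mathbb EG/L^2$. We always have $Z\ge0$. On $\mathcal G$, a hit implies $Z\ge\theta/2$, by Lemma B.1(2). All collectors together therefore cost at most
$$5L\,\mathbb ED-\frac{\mathbb E[H\mathbf 1_{\mathcal G}]}{2L^2}\le5L\,\mathbb ED-\frac{\mathbb EH}{2L^2}+1.$$
Adding the two costs and using $2(d+1)L+5L\le L^2$ completes the proof. ∎

### B.3 Missed cells

**Lemma B.4.** *On $\mathcal G$, the following holds for every ledger, arm $a$, value $\theta$ and $v>0$. The cells of value $\theta$ that are missed for $a$, and at whose start the endowment of $a$ is at least $v$, have total value at most*
$$L^2\frac Tv+L^{12}\frac T\theta.$$

**Proof.** Fix a length $h$. Group the cells in question by the value $k\in\{0,\dots,T\}$ of the counter of $a$ at their start. From the first to the last cell of a group, no cell of this type is caught, since a caught cell would increase the counter.

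A missed cell has $\pi^z(a)<1$. By (1), each cell of the group therefore has $\pi^z(a)\ge\theta(v+\varepsilon\theta k)/T$. By Lemma B.1(4), the group has total value at most $LT/(v+\varepsilon\theta k)$. Summing over $k$ and over at most $d+1$ lengths gives at most
$$(d+1)LT\Big(\frac1v+\frac{d+1}{\varepsilon\theta}\Big)\le L^2\frac Tv+L^{12}\frac T\theta.\qquad∎$$

Now fix the comparator $u$. For $a\in\mathcal U$, let $\theta_a$ be the power of two in $[L\sqrt{T/N_a},\,2L\sqrt{T/N_a})$. Define
$$B_*=\sqrt{MKT},\qquad\Sigma=\sum_{a\in\mathcal U}\sqrt{N_aT},\qquad\Phi=\sum_{a\in\mathcal U}\frac T{\theta_a}\le\frac\Sigma L,\qquad\Psi=\sum_{a\in\mathcal U}N_a\theta_a\le2L\Sigma.\tag{6}$$

The *epoch* of level $B$ is the interval $\{t:B_t=B\}$, which may be empty. An interval $I$ marked for $a$ is *exceptional* if $|I|>\theta_a^2/L^3$, or if it contains the last round of an epoch. By disjointness, each arm has at most $L^3T/\theta_a^2$ intervals of the first kind, and there are at most $d+1$ of the second kind in total. Their total value satisfies
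$$V_{\mathrm{exc}}\le L^3\Phi+L\Psi.\tag{7}$$

All other marked intervals are *regular*. A regular interval lies inside one epoch. Moreover, $(\theta_a,I)$ is a cell, because $|I|\ge X_I(a)\ge\theta_a$. We identify the interval with this cell.

### B.4 Epochs with a large budget

Let $V_{\mathrm{large}}$ be the total value of the regular intervals in epochs with $B\ge B_*$.

**Lemma B.5.** *On $\mathcal G$, we have $V_{\mathrm{large}}\le3L^3D+L^2B_*+L\Psi+2L^{12}\Phi$.*

**Proof.** First remove the intervals with $\sum_{t\in I}\Gamma_t>\theta_a/8$ or $|C^{\mathrm{tr}}|\ge m$. By disjointness and (4), their value is at most $8LD+2L^3D\le3L^3D$. By Lemma B.1(3), every remaining interval is open for its arm in the training ledger.

Apply Lemma B.4 to the missed ones, with $v=B_*/K$. Their total value is at most
$$L^2MKT/B_*+L^{12}\Phi=L^2B_*+L^{12}\Phi.$$

Now consider a remaining interval that is caught for $a$. Since $X_I(a)\ge\theta_a$, Lemma B.1(1) shows that $a\notin S$. Hence $\pi^{\mathrm{tr}}(a)<1$, and by (1) the counter of $a$ is below $T/(\varepsilon\theta_a^2)$. Each caught cell increases that counter. There are thus at most $1+T/(\varepsilon\theta_a^2)$ such intervals for each arm and length. Their total value is at most
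$$(d+1)\sum_{a\in\mathcal U}\Big(\theta_a+\frac{L^9T}{\theta_a}\Big)\le L\Psi+L^{10}\Phi.$$
Adding the three contributions proves the lemma. ∎

### B.5 Epochs with a small budget

Let $V_{\mathrm{small}}$ be the total value of the regular intervals in epochs with $B<B_*$. In such an epoch, a random fraction of about $B/B_*$ of the arms has audit endowment at least $B_*/K$. We bound the contribution of those arms, and show that they form a representative sample.

**Lemma B.6.** *There is an event $\mathcal G'$ of probability at least $1-1/(2T)$ such that*
$$\mathbb E\big[V_{\mathrm{small}}\mathbf 1_{\mathcal G\cap\mathcal G'}\big]\le L^{12}B_*+L^{13}\Phi.$$

**Proof.** Fix a level $B<B_*$. For $a\in\mathcal U$, let $V_a$ be the total value of the regular intervals marked for $a$ in this epoch, and put
$$Y_a=\max\big\{0,\ V_a-L^2KT/B_*-L^{12}T/\theta_a\big\}.$$
Set $Y_a=0$ for $a\notin\mathcal U$. Let $s=\lfloor KB/B_*\rfloor$. Since $KB/B_*\ge K/\sqrt M\ge1$, we have $1\le s\le K$ and $s/K\ge B/(2B_*)$.

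*Step 1: the well-endowed arms.* Let $Q_a$ be the part of $V_a$ that comes from cells in which the audit test is a hit or $|C^{\mathrm{au}}|\ge m$. Regular intervals end before the last round $t$ of the epoch, and $H_t^{\mathrm{au}}\le B/\varepsilon$. Together with (4), this gives
$$\sum_aQ_a\le Q:=L^9B+2L^3D_B.$$
By Lemma B.2, $\mathbb EQ\le2L^9B$.

Every other cell counted in $V_a$ is open for $a$ in the audit ledger. On $\mathcal G$ it is missed, since a caught cell would be a hit. Lemma B.4 with $v=B/\sigma(a)$ yields
$$V_a\le Q_a+L^2T\sigma(a)/B+L^{12}T/\theta_a.$$
If $\sigma(a)\le s$, then $T\sigma(a)/B\le KT/B_*$. For every arm, $T\sigma(a)/B\le KT/B\le B$. Consequently, on $\mathcal G$,
$$\sum_{a:\sigma(a)\le s}Y_a\le Q,\qquad\max_aY_a\le Q+L^2B.\tag{8}$$

*Step 2: the sample is representative.* Fix a vector $y\in[0,1]^K$. Maclaurin's inequality says that the average product over the $s$-subsets of $K$ positive numbers is at most the $s$-th power of their mean. Since $e^{-y_a}\le1-y_a/2$,
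$$\mathbb E\exp\Big(-\sum_{a:\sigma(a)\le s}y_a\Big)\le\Big(\frac1K\sum_ae^{-y_a}\Big)^s\le\exp\Big(-\frac s{2K}\sum_ay_a\Big).$$
By rescaling and Markov's inequality, any nonnegative vector $Y$ that is independent of $\sigma$ satisfies
$$\frac s{2K}\sum_aY_a\le\sum_{a:\sigma(a)\le s}Y_a+L^2\max_aY_a\tag{9}$$
with probability at least $1-e^{-L^2}$.

Our vector $Y$ can depend on $\sigma$, but only through the budget sequence. There are at most $(T+1)^d$ nondecreasing sequences $b=(b_1,\dots,b_T)$ of levels, since such a sequence is determined by the times at which it first reaches or exceeds each level.

For each such $b$, run the algorithm with the same seeds, replacing Step 1 of Algorithm 1 by $B_t=b_t$. By (P2), the distributions $q_t$ of this run are functions of the seeds other than $\sigma$. The vector $Y^{b,B}$ defined from this run depends only on those distributions, on $b$, and on the fixed losses and comparator. It is therefore independent of $\sigma$.

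Let $\mathcal G'$ be the event that (9) holds for $Y^{b,B}$, for all $b$ and all levels $B<B_*$. It fails with probability at most $(d+1)(T+1)^de^{-L^2}\le1/(2T)$. By induction on $t$, the actual run coincides with the run whose $b$ is the realized budget sequence. Hence, on $\mathcal G'$, (9) holds for the actual vector $Y$.

*Step 3: conclusion.* On $\mathcal G\cap\mathcal G'$, (8) and (9) give
$$\sum_{a\in\mathcal U}V_a\le L^2B_*+L^{12}\Phi+\frac{4B_*}B\big((1+L^2)Q+L^4B\big).$$
Since $\mathbb EQ\le2L^9B$, the right-hand side has mean at most $10L^{11}B_*+L^{12}\Phi$. Summing over at most $d+1$ levels proves the lemma. ∎

### B.6 Proofs of Theorem 3.1 and Corollary 3.2

**Proof of Theorem 3.1.** The total marked value is $V=V_{\mathrm{exc}}+V_{\mathrm{large}}+V_{\mathrm{small}}$. By (6), (7) and Lemmas B.5 and B.6,
$$\mathbb E\big[V\mathbf 1_{\mathcal G\cap\mathcal G'}\big]\le3L^3\,\mathbb ED+O\big(L^{12}(B_*+\Sigma)\big).$$
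The complement of $\mathcal G\cap\mathcal G'$ has probability at most $1/T$, and $\sum_tx_t(u_t)\le T$ always. Lemma 2.1, with $2(d+1)\le L$, and Lemma B.3 now give
$$R_T(u)\le O\big(L^{13}(B_*+\Sigma)\big)+4L^4\,\mathbb ED-\frac{\mathbb EH}{2L^2}.$$
By Lemma B.2 and $\varepsilon=L^{-9}$,
$$4L^4\,\mathbb ED\le\frac{L^7}2\sqrt{KT}+\frac{\mathbb EH}{2L^2}.$$
The terms in $\mathbb EH$ cancel, so $R_T(u)=O(L^{13}(B_*+\Sigma))$. By Cauchy–Schwarz, $\Sigma\le\sqrt{MNT}$ when $\sum_aN_a\le N$.

For a general or unknown horizon, restart the algorithm on blocks of lengths $1,2,4,\dots$. On a block of length $2^i<K$, play arbitrarily, at a cost of at most $2^i\le\sqrt{K2^i}$. Pad the last block with zero losses, and extend the comparator by its last arm. Restricting to a block increases neither $M$ nor any $N_a$. The bounds for the blocks are therefore dominated by a geometric series, and only the absolute constant changes. ∎

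**Proof of Corollary 3.2.** Convert an observed reward $y\in[-1/2,3/2]$ to the loss $(3/2-y)/2\in[0,1]$. Conditionally on all the noise variables, the losses are fixed. Theorem 3.1 then applies to any comparator that is constant on tasks, and such a comparator has at most $N$ runs. The noise of round $t$ has mean zero and is independent of $A_t$. After averaging over the noise, the regret in mean rewards equals twice the regret in these losses. ∎

## C Proof of Theorem 4.1

Consider a block of $n$ rounds and an integer $2\le k\le K$. Put $\Delta=\frac18\min\{1,\sqrt{k/n}\}$, and choose an arm $i$ uniformly from $[k]$. Arm $i$ pays $\frac12\mathrm{Ber}(\frac12+\Delta)$, and every other arm in $[K]$ pays $\frac12\mathrm{Ber}(\frac12)$. The noise lies in $[-1/2,1/2]$, as the task model requires.

Let $n_i$ be the number of pulls of arm $i$. Write $\mathbb E_i$ for expectation when $i$ is the good arm, and $\mathbb E_0$ when all arms pay $\frac12\mathrm{Ber}(\frac12)$. We have
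$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\Delta)\big)=-\tfrac12\ln(1-4\Delta^2)\le4\Delta^2.$$
The chain rule and Pinsker's inequality give $\mathbb E_in_i\le\mathbb E_0n_i+n\Delta\sqrt{2\,\mathbb E_0n_i}$. Averaging over $i$ and using concavity,
$$\frac1k\sum_{i=1}^k\mathbb E_in_i\le\frac nk+n\Delta\sqrt{\frac{2n}k}\le\frac{3n}4.$$
The average regret against the good arm is therefore at least
$$\frac\Delta2\cdot\frac n4=\frac1{64}\min\{n,\sqrt{kn}\}.$$
If blocks are generated independently, this bound holds in each block conditionally on the earlier history, so the bounds add.

First, make each task a block, with $k=M$. All optimal arms lie in $[M]$, and the average regret is at least $\frac1{64}\min\{T,\sqrt{MNT}\}$.

Second, split the tasks into $M$ consecutive groups, each with at least $\lfloor N/M\rfloor\ge N/(2M)$ tasks. Make each group a block, with $k=K$. At most $M$ arms are ever optimal, and each block has at least $T/(2M)$ rounds. The average regret is at least $\frac1{128}\min\{T,\sqrt{MKT}\}$.

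Both constructions produce only realizable instances, and in each of them some instance has at least the average regret. Taking the larger bound and using $\max\{N,K\}\ge(N+K)/2$ proves the theorem. ∎
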